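# How Much Hidden Memory Is Needed to Approximate a Sequence of Observations?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $N+1$ observations from a fixed finite set $S$ is to be imitated by a hidden Markov chain whose hidden coordinate takes at most $h$ values. The error is the sum of two expected $\ell^1$ distances: between the realized and the observed frequencies, and, on average over the stages, between the law of the next state given the full current state and the observed transition. We prove that the best error that can be guaranteed is of order
$$N^{-1/2}+(Nh^{1/d})^{-1/3},\qquad d=|S|-1,$$
uniformly in $h$. A homogeneous chain attains this order, and transitions that change at every stage cannot improve it. We then confine the transitions to compact convex sets that allow some irreducible chain, and let the sequence be drawn from any process obeying these constraints. The worst expected error obeys the same formula, where $d+1$ is now the largest number of ergodic sets of an admissible chain, provided $d\ge1$.

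## 1 Introduction

A statistician has recorded a sequence $\sigma=(s_0,\dots,s_N)$ in a finite set $S$. She summarizes it by its empirical frequencies $\nu^\sigma$ and its empirical transition function $q^\sigma$, and she wants a simple process of the same length such that

(i) its one-step transitions stay near $q^\sigma$;

(ii) a single realization is likely to have frequencies near $\nu^\sigma$.

Rosenberg, Solan and Vieille (2004), henceforth RSV, met this problem in the study of stochastic games. They observed that the Markov chain with transitions $q^\sigma$ may violate (ii), and they built a piecewise Markov chain with at most $|S|$ pieces that meets both requirements. When the transitions must lie in given polyhedra, their process is the $S$-coordinate of a piecewise Markov chain over $S\times T$, for an auxiliary set $T$.

Their solution thus draws on two resources, pieces and hidden states. We ask how much accuracy each of them buys.

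**Example 1.1** *Let $\sigma$ alternate between two states, in runs of length $\ell$. A homogeneous Markov chain whose transitions are within $\delta=1/\ell$ of $q^\sigma$ changes state $O(N\delta)$ times on average, so one expects its frequencies to miss by about $(N\delta)^{-1/2}$. The two errors balance at $N^{-1/3}$. A hidden coordinate offers a remedy: it can record roughly which state is behind schedule, and the transitions can lean toward that state.*

We determine, up to constant factors, how far this remedy goes. With $h$ hidden states and $d=|S|-1$, the optimal worst-case sum of the two errors is of order $N^{-1/2}+(Nh^{1/d})^{-1/3}$. The upper bound uses one piece, while the lower bound allows $N$ of them. So pieces never improve the worst-case order, and hidden states improve it until $h$ is of order $N^{d/2}$. In Section 2 we also separate the two errors. For $CN^{-1/2}\le\varepsilon\le c$, holding the frequencies within $\varepsilon$ costs, in the worst case, a transition error of order
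$$\frac1{N\varepsilon}+\frac1{N\varepsilon^2h^{1/d}}.$$

In Section 3 the transitions out of each state $s$ must lie in a compact convex set $V_s$, and some admissible chain is assumed to be irreducible. The exponent is then a combinatorial feature of the constraints: $d+1$ is the largest number of ergodic sets that an admissible chain can have.

**Example 1.2** *Let $S$ be the vertex set of a connected graph without loops, and let $V_s$ consist of all distributions over the neighbors of $s$. Every ergodic set contains an edge, and the edges of a matching can be made ergodic simultaneously. Hence $d+1$ is the matching number of the graph. On a star, an error of order $N^{-1/2}$ needs no hidden states. On a path with $2k\ge4$ vertices, it needs of the order of $N^{(k-1)/2}$ of them.*

One convention matters. We measure (i) by the law of the next state given both the visible and the hidden coordinate. This is how RSV impose their polyhedral constraints on a hidden chain. Their own version of (i) conditions on the visible past only. Our upper bounds imply that version by convexity. We do not claim the lower bounds for it when $h>1$.

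Several earlier results are related. Krass and Vrieze (2002) and Mannor and Tsitsiklis (2005) attain prescribed long-run frequencies in Markov decision processes. Rotor walks (Holroyd and Propp (2010)) and self-repellent walks (Doshi, Hu and Eun (2023)) use memory to suppress fluctuations of frequencies. These works do not determine the memory needed for a given accuracy. Aldous and Shepp (1987) found the least variability of a waiting time built from $h$ states, a one-dimensional relative of our bound. In streaming, Braverman, Garg and Woodruff (2020) show that computing the majority of $n$ random bits needs $\Omega(\log n)$ bits. Wang (2024) shows that deterministic worst-case approximate counting of $k$ letters needs $\Omega(n/k)^{k-1}$ states. His exponent is ours in the unconstrained case, but his method does not apply to randomized machines, which hidden Markov chains are. The sources of our techniques are indicated where they are used.

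## 2 The Basic Problem

Throughout, $|S|\ge2$. We write $\|\cdot\|$ for the $\ell^1$ norm on $\mathbf R^S$, $|\cdot|$ for Euclidean norms, and $\Delta(S)$ for the set of distributions over $S$. For a signed measure $\mu$, a transition function $q$ and a function $f$, the products $\mu q$, $qf$ and $\mu f$ have their matrix meaning. The hitting time of $s$ is $\tau_s=\inf\{n\ge0:\mathbf s_n=s\}$. The positive constants $c$ and $C$ may change from line to line.

### 2.1 Presentation

Given $\sigma$, let $N_s=|\{n<N:s_n=s\}|$, and set
$$\nu^\sigma_s=\frac{N_s}N,\qquad q^\sigma(s'\mid s)=\frac{|\{n<N:(s_n,s_{n+1})=(s,s')\}|}{N_s}.$$
The row $q^\sigma(\cdot\mid s)$ is an arbitrary distribution when $N_s=0$.

**Definition 2.1** *A* hidden Markov chain with memory $h$ *is a Markov chain $\mathbf z_n=(\mathbf s_n,\mathbf t_n)$, $0\le n\le N$, over a set $S\times T$ with $|T|\le h$. Its initial law is arbitrary and its transitions may depend on $n$. It is* homogeneous *if they do not.*

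Let $\mathbf q_n$ be the conditional law of $\mathbf s_{n+1}$ given $\mathbf z_n$, and let $F\in\Delta(S)$ be the empirical distribution of $\mathbf s_0,\dots,\mathbf s_{N-1}$. The *transition error* relative to $q$ is
$$\delta(\mathbf z,q)=\frac1N\sum_{n<N}\mathbf E\|\mathbf q_n-q(\cdot\mid\mathbf s_n)\|.$$

**Theorem 2.2** *Let $d=|S|-1$. There are $c,C>0$, depending only on $|S|$, with the following property. Let $N,h\ge1$ and $CN^{-1/2}\le\varepsilon\le c$, and put*
$$\delta^*=\frac1{N\varepsilon}+\frac1{N\varepsilon^2h^{1/d}}.$$

**B1** *For every $\sigma$, some homogeneous hidden Markov chain with memory $h$ satisfies $\mathbf E\|F-\nu^\sigma\|^2\le\varepsilon^2$, and $\|\mathbf q_n-q^\sigma(\cdot\mid\mathbf s_n)\|\le C\delta^*$ a.s. for every $n<N$.*

**B2** *For some $\sigma$, every hidden Markov chain with memory $h$ that satisfies $\mathbf P(\|F-\nu^\sigma\|>\varepsilon)\le c$ has $\delta(\mathbf z,q^\sigma)\ge c\delta^*$.*

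**Remark 2.3** *The basic theorem of RSV gives a small relative error on states with $\nu_s^\sigma\ge N^{-\rho}$, with probability at least $1-N^{-\zeta}$, for $\rho<1/(8|S|+2)$ and $\zeta<2\rho$. By Chebyshev's inequality, **B1** with $h=1$ and $\varepsilon=N^{-1/2}\log N$ gives this with one piece whenever $2\rho+\zeta<1$. In particular, their side remark that no homogeneous chain handles their two-state example does not hold when closeness of transitions is measured additively.*

### 2.2 On hidden Markov chains

This section contains the tools for both problems. We first construct a hidden chain with small fluctuations. We then prove an inequality for processes that take few values, and deduce a lower bound from it.

#### 2.2.1 Counters

The construction combines randomized counting (Morris (1978)) with a device from nonreversible sampling, in which extra jumps are tuned to preserve a product measure (Diaconis, Holmes and Neal (2000), Bierkens, Fearnhead and Roberts (2019)). The estimate uses forward and backward martingales, as in Lyons and Zheng (1988). No mixing assumption is needed.

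**Proposition 2.4** *Let $\mu\in\Delta(S)$ be invariant for $q$, let $f:S\to[0,1]^d$, let $m\ge2$ be an integer, and let $0<\theta\le1/m$. There is a homogeneous Markov chain over $S\times\{1,\dots,m\}^d$ such that:*

**P1** *At each stage $\mathbf t_{n+1}$ is drawn first. Then, with probability $1-\theta$, $\mathbf s_{n+1}$ is drawn from $q(\cdot\mid\mathbf s_n)$. With probability $\theta$ a* restart *occurs, and $\mathbf s_{n+1}$ is drawn from a law $\rho_{\mathbf t_{n+1}}$.*

**P2** *For a constant $C$ that depends only on $d$,*
$$\mathbf E|Ff-\mu f|^2\le C\Big(\frac1{N\theta m}+\frac1{(N\theta)^2}\Big).$$

**Proof.** Set $y=f-\mu f$. For $0\le i\le m$ let $k_i=\min\{i,m-i\}$, and let $\Lambda=\sum_ik_i\ge m^2/5$. Define
$$a_i=\frac{\theta k_i^2}{4d\Lambda}\quad(0\le i\le m),\qquad \pi_i=\frac{k_{i-1}+k_i}{2\Lambda}\quad(1\le i\le m).$$
Then $\pi$ is a probability vector. Let $\Pi=\pi^{\otimes d}$, and start the chain from $\mu\otimes\Pi$.

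From $(s,t)$, at most one coordinate of $t$ changes. If $t_j=i$, coordinate $j$ increases by one with probability $(1+y_j(s))a_i/\pi_i$, and decreases by one with probability $(1-y_j(s))a_{i-1}/\pi_i$. These two numbers sum to at most $\theta m/(2d)$. The probability $r(s,t)$ that $t$ does not move is therefore at least $1/2$.

Suppose that $\mathbf z_n$ has law $\mu\otimes\Pi$. Given $s$ and the other coordinates, the net flow of coordinate $j$ into $i$ is
$$2y_j(s)(a_{i-1}-a_i)=\frac\theta d\,y_j(s)(k_{i-1}-k_i)\pi_i.$$
Hence $(\mathbf s_n,\mathbf t_{n+1})$ has law $\mu_s\Pi(t)(1+\theta w_t(s))$, where
$$w_t(s)=\frac1d\sum_jy_j(s)(k_{t_j-1}-k_{t_j}).$$
Since $|w_t|\le1$ and $\mu w_t=0$, the formula
$$\rho_t=\sum_s\mu_s\big(1-(1-\theta)w_t(s)\big)q(\cdot\mid s)$$
defines a distribution. With this choice in **P1**, the terms in $w_t$ cancel, and $\mathbf z_{n+1}$ has law $\mu\otimes\Pi$. The chain is thus stationary.

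We turn to **P2**. Fix $j$. Define $g$ on $\{1,\dots,m\}$ by $g(\lceil m/2\rceil)=0$ and $g(i+1)-g(i)=2d/(\theta k_i)$. With $i'=\min\{i,m+1-i\}$, one has $\pi_i\le i'/\Lambda$ and
$$|g(i)|\le\frac{2d}\theta\sum_{l=i'}^m\frac1l\le\frac{4d}\theta\sqrt{m/i'}.$$
Writing $G_n=g(\mathbf t_{n+1,j})-g(\mathbf t_{n,j})$, we get
$$\sum_i\pi_ig(i)^2\le\frac{80d^2}{\theta^2},\qquad \mathbf EG_n^2=\sum_{i=1}^{m-1}2a_i\Big(\frac{2d}{\theta k_i}\Big)^2\le\frac{10d}{\theta m}.\tag{1}$$

Let $\alpha_i=(k_i-k_{i-1})/(k_i+k_{i-1})\in[-1,1]$. Since $a_i(g(i+1)-g(i))=k_i/(2\Lambda)$, summing over the moves out of $t$, and then over the moves into $t$, gives
$$\mathbf E[G_n\mid\mathbf z_n=(s,t)]=y_j(s)+\alpha_{t_j},$$
$$\mathbf E\big[G_n1_{\{\mathbf s_n=s,\,\mathbf t_{n+1}=t\}}\big]=\mu_s\Pi(t)\big(y_j(s)-\alpha_{t_j}\big).$$
Consider
$$H_n=G_n-1_{\{\mathbf t_{n+1}=\mathbf t_n\}}\,\frac{y_j(\mathbf s_n)-\alpha_{\mathbf t_{n,j}}}{r(\mathbf z_n)}.$$
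By the second identity, $\mathbf E[H_n\mid\mathbf s_n,\mathbf t_{n+1}]=0$. Given $(\mathbf s_n,\mathbf t_{n+1})$, the future $(\mathbf z_{n+1},\mathbf z_{n+2},\dots)$ is independent of $\mathbf t_n$. The variables $H_n$ are therefore orthogonal.

By the first identity, $\mathbf E[H_n\mid\mathbf z_n]=2\alpha_{\mathbf t_{n,j}}$, and the variables $H'_n=G_n-\frac12H_n-y_j(\mathbf s_n)$ are martingale differences. Since $|H_n-G_n|\le4$ and $\theta m\le1$, both $H_n$ and $H_n'$ have second moment at most $C/(\theta m)$. Finally,
$$\sum_{n<N}y_j(\mathbf s_n)=g(\mathbf t_{N,j})-g(\mathbf t_{0,j})-\frac12\sum_{n<N}H_n-\sum_{n<N}H'_n,$$
and **P2** follows from (1). ∎

#### 2.2.2 Processes that take few values

A bounded process that takes few values at each stage, and keeps spreading in every direction, must have a substantial drift. The next lemma makes this precise. It is a discrete relative of the estimate of Krylov (1976). The potential in its proof, the maximal correlation with a fixed law, was used for martingales by De Meyer (2010) and Gensbittel (2013).

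**Lemma 2.5** *Let $Z_0,\dots,Z_K$ be random variables with finitely many values, and let $X_k\in[-1,1]^d$ be a function of $Z_k$. Let $p_k$ be the value at $Z_k$ of the map $z\mapsto\mathbf P(Z_k=z)$, and set*
$$m_k=\mathbf E[X_k-X_{k-1}\mid Z_{k-1}],\qquad \kappa_k=\inf_{|u|=1,\ a\in\mathbf R}\mathbf E\big[|u\cdot X_k-a|\ \big|\ Z_{k-1}\big].$$
*Then*
$$\sum_{k=1}^K\mathbf E\big[\kappa_k\,p_{k-1}^{1/d}\big]\le8d\Big(2d+\sqrt d\sum_{k=1}^K\mathbf E|m_k|\Big).$$

**Proof.** Let $W_k$ be the supremum of $\mathbf E[X_k\cdot U]$ over all couplings of $Z_k$ with a vector $U$ uniform on $[0,1]^d$. Then $|W_k|\le d$.

Take any coupling of $Z_{k-1}$ and $U$. Condition on a value $z$ of $Z_{k-1}$, of probability $p>0$, and write $\mathbf E_z$ for the conditional expectation. The conditional density of $U$ is at most $1/p$. Let $a_j$ be a conditional median of $U_j$. The cube with center $(a_j)_j$ and side $(p/2)^{1/d}$ has conditional probability at most $1/2$. Hence $\mathbf E_z|U_j-a_j|\ge p^{1/d}/(8d)$ for some $j$.

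The sign $\iota$ of $U_j-a_j$ is fair. The vector $w=\mathbf E_z[\iota U]$ satisfies
$$|w|\ge w_j\ge\frac{p^{1/d}}{8d},\qquad \mathbf E_z[U\mid\iota]=\mathbf E_zU+\iota w.$$
Next, compare $w\cdot X_k$ with its conditional median, breaking ties at random. This gives a fair sign $\iota'$, jointly distributed with $Z_k$, such that $\mathbf E_z[\iota'\,w\cdot X_k]\ge|w|\kappa_k$.

Still given $z$, set $\iota=\iota'$, and draw $U$ and $Z_k$ independently given this common sign. Their conditional laws given $z$ are unchanged, and
$$\begin{aligned}\mathbf E_z[X_k\cdot U]&=\mathbf E_zX_k\cdot\mathbf E_zU+\mathbf E_z[\iota'\,w\cdot X_k]\\&\ge X_{k-1}\cdot\mathbf E_zU-\sqrt d\,|m_k|+\frac{\kappa_kp^{1/d}}{8d}.\end{aligned}$$
Averaging over $z$ produces a coupling of $Z_k$ with a uniform $U$. Optimizing over the initial coupling yields
$$W_k\ge W_{k-1}-\sqrt d\,\mathbf E|m_k|+\frac1{8d}\mathbf E\big[\kappa_kp_{k-1}^{1/d}\big].$$
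It remains to sum over $k$. ∎

#### 2.2.3 A lower bound for slow chains

**Definition 2.6** *A transition function $q$ is $(A,\ell,d)$-*slow *if*

- *$\mathbf E_{s,q}[\tau_{s'}]\le A\ell$ for all $s,s'\in S$, and*
- *there is $\chi:S\to[0,1]^d$, whose values include $0$ and the $d$ coordinate vectors, such that $|\chi(s)-q\chi(s)|\le A/\ell$ for all $s$.*

**Proposition 2.7** *Let $A\ge1$ and $1\le d<|S|$. There is $\gamma\in(0,1)$, depending only on $A$ and $|S|$, with the following property. Let $q$ be $(A,\ell,d)$-slow, where $1/\gamma\le\ell\le\gamma N$. If a hidden Markov chain with memory $h$ satisfies*
$$\mathbf P\big(\|F-\nu\|>\gamma\sqrt{\ell/N}\big)\le\gamma$$
*for some $\nu\in\Delta(S)$, then*
$$\delta(\mathbf z,q)\ge\gamma\Big(\frac1{\sqrt{N\ell}}+\frac1{\ell h^{1/d}}\Big).$$

**Proof.** The constants below depend on $A$ and $|S|$ but not on $\gamma$, which is chosen last. Set $D=N\delta(\mathbf z,q)$.

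**Step 1: Blocks.** Let $L=\lceil2|S|A\ell\rceil$ and $K=\lfloor N/L\rfloor$. For small $\gamma$, $K$ is of order $N/\ell$, and $K\ge c/\gamma$. Let $Z_k=\mathbf z_{kL}$, and let $\mathcal F_k$ be generated by $\mathbf z_0,\dots,\mathbf z_{kL}$. Define
$$\xi_k=\sum_{n=(k-1)L}^{kL-1}\big(\chi(\mathbf s_{n+1})-q\chi(\mathbf s_n)\big),\qquad Y_k=\xi_1+\dots+\xi_k.$$
By telescoping, $|\xi_k|\le C$ and $|Y_K-NF(\chi-q\chi)|\le C$ along every path. With $y=N\nu(\chi-q\chi)$, the hypothesis and the bound $\gamma K\ge c$ give
$$\mathbf P\big(|Y_K-y|>C\sqrt{\gamma K}\big)\le\gamma.\tag{2}$$

Consider first a block $\xi$ of the Markov chain with transitions $q$, from any initial state. It is a sum of martingale differences. The expected time needed to visit all states is at most $L/2$, so the block visits them all with probability at least $1/2$.

Let $|u|=1$. The numbers $u\cdot\chi(s)$ span an interval of length at least $1/\sqrt d$, so two consecutive ones are at least $1/(|S|\sqrt d)$ apart. A path that visits all states crosses this gap. The corresponding term of $u\cdot\xi$ has absolute value at least $1/(|S|\sqrt d)-A\gamma\ge c$. By orthogonality of the terms, $\mathbf E(u\cdot\xi)^2\ge c$. As $\xi$ is bounded and centered, $\mathbf E|u\cdot\xi-a|\ge\frac12\mathbf E|u\cdot\xi|\ge c$ for every real $a$.

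For the hidden chain, put
$$\eta_k=\mathbf E\Big[\sum_{n=(k-1)L}^{kL-1}\|\mathbf q_n-q(\cdot\mid\mathbf s_n)\|\ \Big|\ \mathcal F_{k-1}\Big],$$
so that $\sum_k\mathbf E\eta_k\le D$. Given $\mathcal F_{k-1}$, couple the visible path in block $k$ with a $q$-chain from the same state, maximally at each step. The two paths separate with probability at most $\eta_k$. Therefore, for all $|u|=1$ and $a\in\mathbf R$,
$$\big|\mathbf E[\xi_k\mid\mathcal F_{k-1}]\big|\le C\eta_k,\qquad \mathbf E\big[|u\cdot\xi_k-a|\ \big|\ \mathcal F_{k-1}\big]\ge c-C\eta_k.\tag{3}$$

**Step 2: $D\ge\sqrt{\gamma K}$.** Assume the contrary. Let $M$ be the first coordinate of $\sum_k(\xi_k-\mathbf E[\xi_k\mid\mathcal F_{k-1}])$. By (3) and the Cauchy–Schwarz inequality, $\mathbf EM^2\ge(cK-CD)^2/K$, which is of order $K$. The increments are bounded, so $\mathbf EM^4\le CK^2$. The Paley–Zygmund inequality, applied to $(M-y_1)^2$, now gives $c_1>0$ such that
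$$\mathbf P\big(|M-y_1|\ge c_1\sqrt K\big)\ge c_1.$$
By (3), $M$ is within $CD\le C\sqrt{\gamma K}$ of the first coordinate of $Y_K$ in $L^1$. Together with (2), this bounds the same probability by $\gamma+C\sqrt\gamma$. For small $\gamma$ we have a contradiction.

**Step 3: If $D\le\sqrt\gamma K$, then $Kh^{-1/d}\le C(\sqrt K+D)$.** We show that the state $Z_k$ must keep track of the increments $\xi_k$, and then apply Lemma 2.5.

Let $\lambda=K^{-1/2}$. With superscripts denoting coordinates, set
$$\varphi_k^j=\mathbf E\big[e^{\mathrm i\lambda(Y_K^j-Y_k^j)}\mid\mathcal F_k\big],\qquad \omega_k^j=e^{\mathrm i\lambda\xi_k^j}\varphi_k^j-\varphi_{k-1}^j.$$
By the Markov property, $\varphi_k^j$ is a function of $Z_k$. Also $\mathbf E[\omega_k\mid\mathcal F_{k-1}]=0$. The martingale $e^{\mathrm i\lambda Y_k^j}\varphi_k^j$ has increments of modulus $|\omega_k^j|$. Its terminal value has modulus one and, by (2), variance at most $C\gamma$. Hence $\sum_k\mathbf E|\omega_k|^2\le C\gamma$, and
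$$\mathbf E\big[1-|\varphi_k^j|^2\big]\le C\gamma,\qquad\sum_k\mathbf E|\omega_k|\le C\sqrt{\gamma K}.\tag{4}$$

For $\alpha\in\{1,\mathrm i\}^d$, let $X_k^j=\operatorname{Re}(\alpha_j\varphi_k^j)$. Expanding $\varphi_k^j=e^{-\mathrm i\lambda\xi_k^j}(\varphi_{k-1}^j+\omega_k^j)$ gives
$$X_k^j-X_{k-1}^j=\lambda\operatorname{Im}(\alpha_j\varphi_{k-1}^j)\,\xi_k^j+\operatorname{Re}(\alpha_j\omega_k^j)+O(\lambda^2+\lambda|\omega_k|).\tag{5}$$
For these variables, conditioning on $\mathcal F_{k-1}$ is the same as conditioning on $Z_{k-1}$. In the notation of Lemma 2.5, (3)–(5) imply
$$\sum_k\mathbf E|m_k|\le C(1+\lambda D).\tag{6}$$

For a small constant $c_2$, let $\Omega_k$ be the event that
$$\eta_k\le c_2,\quad\mathbf E[|\omega_k|\mid\mathcal F_{k-1}]\le c_2\lambda,\quad\min_j|\varphi_{k-1}^j|^2\ge\tfrac12,\quad p_{k-1}\ge\frac1{4|S|h}.$$
The last condition fails with probability at most $1/4$, because $Z_{k-1}$ takes at most $|S|h$ values. By (4) and $D\le\sqrt\gamma K$, the other three fail with probability at most $C\sqrt\gamma/c_2$ on average over $k$. So the average of $\mathbf P(\Omega_k)$ is at least $1/2$ for small $\gamma$.

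On $\Omega_k$, at least one $\alpha$ satisfies $\min_j|\operatorname{Im}(\alpha_j\varphi_{k-1}^j)|\ge1/2$. We can therefore fix a deterministic $\alpha$ for which this inequality and $\Omega_k$ hold together with average probability at least $2^{-d-1}$. When both hold, (3) and (5) give
$$\kappa_k\ge\tfrac12\lambda(c-Cc_2)-Cc_2\lambda-C\lambda^2.$$
This is at least a constant multiple of $\lambda$ if $c_2$, and then $\gamma$, are small enough. Lemma 2.5 and (6) yield $K\lambda h^{-1/d}\le C(1+\lambda D)$, as claimed.

**Step 4: Conclusion.** If $D\le\sqrt\gamma K$, Steps 2 and 3 give $D\ge c\sqrt\gamma(\sqrt K+Kh^{-1/d})$. If $D>\sqrt\gamma K$, the same bound is immediate. Divide by $N$, recall that $K$ is of order $N/\ell$, and take $\gamma$ small. ∎

### 2.3 Proof of Theorem 2.2

#### 2.3.1 The upper bound

Let $\theta=B\delta^*$, where $B$ is a large constant. If the constant in the condition $\varepsilon\ge CN^{-1/2}$ is large enough given $B$, then $\theta\le1/2$. Put $q(\cdot\mid s)=(1-\theta)q^\sigma(\cdot\mid s)+\theta\nu^\sigma$, and let $\mu$ be its invariant distribution. One has $\|\nu^\sigma q^\sigma-\nu^\sigma\|\le2/N$ and
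$$\mu-\nu^\sigma=(1-\theta)\big[(\mu-\nu^\sigma)q^\sigma+\nu^\sigma q^\sigma-\nu^\sigma\big].$$
Hence $\|\mu-\nu^\sigma\|\le2/(N\theta)$.

Let $m=\lfloor\min\{h^{1/d},1/\theta\}\rfloor$. If $m\ge2$, use the chain of Proposition 2.4, where $f$ consists of the indicators of $d$ of the states. If $m=1$, use the stationary Markov chain with transitions $q$. Its covariances of indicators at lag $n$ are at most $(1-\theta)^n$ in absolute value, so $\mathbf E\|F-\mu\|^2\le C/(N\theta)$.

In both cases $\|\mathbf q_n-q^\sigma(\cdot\mid\mathbf s_n)\|\le4\theta$, and
$$\mathbf E\|F-\nu^\sigma\|^2\le C'\Big(\frac1{N\theta h^{1/d}}+\frac1N+\frac1{(N\theta)^2}\Big)\le C'\Big(\frac{\varepsilon^2}B+\frac1N+\frac{\varepsilon^2}{B^2}\Big),$$
where $C'$ depends only on $|S|$. This is at most $\varepsilon^2$ once $B$ and $N\varepsilon^2$ are large, which proves **B1**.

#### 2.3.2 The lower bound

Identify $S$ with the integers modulo $d+1$. Take $\gamma$ from Proposition 2.7 with $A=2d$, and let $\ell=\lceil N\varepsilon^2/\gamma^2\rceil$. For suitable constants in the range of $\varepsilon$, one has $1/\gamma\le\ell\le\min\{\gamma N,N/(d+1)\}$. Define $\sigma$ by
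$$s_n=\lfloor n/\ell\rfloor\bmod(d+1).$$
Each state $s$ is left some number $j\ge1$ of times, and then $j\ell\le N_s<(j+1)\ell$. Thus $q^\sigma$ moves from $s$ to $s+1$ with a probability in $[1/(2\ell),1/\ell]$, and otherwise stays at $s$.

Let $\chi(0)=0$, and let $\chi(s)$ be the $s$th coordinate vector for $1\le s\le d$. With this $\chi$, the function $q^\sigma$ is $(2d,\ell,d)$-slow. Since $\gamma\sqrt{\ell/N}\ge\varepsilon$ and $\ell$ is of order $N\varepsilon^2$, Proposition 2.7 gives **B2**. ∎

## 3 The General Problem

### 3.1 Presentation

For each $s$, fix a nonempty compact convex set $V_s\subseteq\Delta(S)$. Let $V$ be the set of transition functions $v$ with $v(\cdot\mid s)\in V_s$ for all $s$. As in RSV, we assume that some $b\in V$ is irreducible. Its invariant distribution is denoted $\beta$. From now on, constants depend only on $V$.

**Definition 3.1** *A process $(\mathbf s_n)$ is a $V$-*process *if the law of $\mathbf s_{n+1}$ given $\mathbf s_0,\dots,\mathbf s_n$ lies in $V_{\mathbf s_n}$ a.s. for every $n$. A* hidden $V$-Markov chain *is a hidden Markov chain with $\mathbf q_n\in V_{\mathbf s_n}$ a.s. for every $n$.*

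Let $d+1$ be the largest number of ergodic sets (recurrent classes) of an element of $V$. Set
$$R=N^{-1/2}+(Nh^{1/d})^{-1/3}\ \text{ if }d\ge1,\qquad R=N^{-1/2}\ \text{ if }d=0.$$
The *total error* of $\mathbf z$ is
$$e(\mathbf z,\sigma)=\mathbf E\|F-\nu^\sigma\|+\delta(\mathbf z,q^\sigma).$$
Its infimum over hidden $V$-Markov chains with memory $h$ is denoted $e_h(\sigma)$. The fit of $\sigma$ to the constraints is measured by
$$\operatorname{dist}(\sigma,v)=\sum_s\nu_s^\sigma\|q^\sigma(\cdot\mid s)-v(\cdot\mid s)\|,\qquad\operatorname{dist}(\sigma,V)=\min_{v\in V}\operatorname{dist}(\sigma,v).$$

**Theorem 3.2** *Assume that $V$ contains an irreducible transition function. There are $c,C>0$, depending only on $V$, such that the following holds for all $N,h\ge1$.*

**G1** *For every $\sigma$, some homogeneous hidden $V$-Markov chain with memory $h$ satisfies $e(\mathbf z,\sigma)\le C(R+\operatorname{dist}(\sigma,V))$. If $\sigma$ is drawn from any $V$-process, then $\mathbf E\,e_h(\sigma)\le CR$.*

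**G2** *If $d\ge1$ and $N\ge C$, there is an irreducible $q\in V$ such that $\mathbf E\,e_h(\sigma)\ge cR$ when $\sigma$ is drawn from the stationary Markov chain with transitions $q$.*

Without constraints, $d=|S|-1$ and $\operatorname{dist}(\sigma,V)=0$. In that case $\max_\sigma e_h(\sigma)$ is of order $R$ for large $N$, which is the first formula of the abstract.

We will use the following consequence of the triangle inequality, valid for every transition function $v$:
$$|\delta(\mathbf z,q^\sigma)-\delta(\mathbf z,v)|\le\operatorname{dist}(\sigma,v)+2\mathbf E\|F-\nu^\sigma\|.\tag{7}$$

### 3.2 Typical sequences

We first show that a sequence drawn from a $V$-process is close, on average, to a stationary chain in $V$.

**Lemma 3.3** *If $\sigma$ is drawn from a $V$-process, then $\mathbf E\operatorname{dist}(\sigma,V)\le C/\sqrt N$. If it is drawn from a Markov chain with transitions $q$, then $\mathbf E\operatorname{dist}(\sigma,q)\le C/\sqrt N$.*

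**Proof.** For each $s$ with $N_s>0$, let $v(\cdot\mid s)$ be the average of the conditional laws of the next state over the visits to $s$. It lies in $V_s$ in the first case, and equals $q(\cdot\mid s)$ in the second. The other rows do not matter. Each quantity $N_s(q^\sigma(s'\mid s)-v(s'\mid s))$ is a sum of $N$ martingale differences bounded by one, so its $L^2$ norm is at most $\sqrt N$. ∎

**Lemma 3.4** *For every $\sigma$ there are $v\in V$ and a $v$-invariant $\mu\in\Delta(S)$ such that*
$$\|\mu-\nu^\sigma\|+\operatorname{dist}(\sigma,v)\le C\big(\operatorname{dist}(\sigma,V)+1/N\big).$$

**Proof.** Write $\nu=\nu^\sigma$, and let $v'$ attain $\operatorname{dist}(\sigma,V)$. The vector $x=\nu v'-\nu$ has sum zero, and $\|x\|\le\operatorname{dist}(\sigma,V)+2/N$. Since $b$ is irreducible, the equation $y-yb=x$ has a solution with $\|y\|\le C\|x\|$. After adding a multiple of $\beta$ and enlarging $C$, we may assume $y\ge0$. Set
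$$\mu=\frac{\nu+y}{1+\|y\|},\qquad v(\cdot\mid s)=\frac{\nu_sv'(\cdot\mid s)+y_sb(\cdot\mid s)}{\nu_s+y_s},$$
with $v(\cdot\mid s)=b(\cdot\mid s)$ if the denominator vanishes. Then $v\in V$ and $(\nu+y)v=\nu v'+yb=\nu+y$. Moreover, $\|\mu-\nu\|\le2\|y\|$ and $\nu_s\|v(\cdot\mid s)-v'(\cdot\mid s)\|\le2y_s$. ∎

### 3.3 Approximation of typical sequences

We now prove Theorem 3.2. Two points go beyond Section 2. We must manage with $d$ counters instead of $|S|-1$, and we must replace restarts, which the constraints may forbid.

**Step 1: Only $d$ directions need a counter.**

**Lemma 3.5** *For every $v\in V$ there is $f:S\to[0,1]^d$ such that every $x\in\mathbf R^S$ with sum zero satisfies*
$$\|x\|\le C\big(\|x-xv\|+|xf|\big).$$
*The constant does not depend on $v$, and the last term is absent when $d=0$.*

**Proof.** Consider the map $x\mapsto x-xv$ on the space of vectors with sum zero. The dimension of its kernel is the number of ergodic sets of $v$ minus one, hence at most $d$. Let $u_1,\dots,u_{|S|-1}$ be an orthonormal basis of its domain made of singular vectors, ordered by increasing singular value.

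If $d<|S|-1$, the $(d+1)$th singular value is positive. It is continuous in $v$, hence bounded away from zero on the compact set $V$. In all cases, therefore,
$$|x|^2\le\sum_{j\le d}(x\cdot u_j)^2+C|x-xv|^2.$$
Take $f_j=(1+u_j)/2$. ∎

For any hidden Markov chain, identifying states with unit masses,
$$N(F-Fv)=\mathbf s_0-\mathbf s_N+\sum_{n<N}(\mathbf s_{n+1}-\mathbf q_n)+\sum_{n<N}\big(\mathbf q_n-v(\cdot\mid\mathbf s_n)\big).$$
The first sum is a martingale with bounded increments. So if $\mu\in\Delta(S)$ is $v$-invariant, Lemma 3.5 gives
$$\mathbf E\|F-\mu\|\le C\big(\delta(\mathbf z,v)+N^{-1/2}+\mathbf E|Ff-\mu f|\big).\tag{8}$$

**Step 2: Mixing with $b$.** Given $v\in V$, a $v$-invariant $\mu\in\Delta(S)$ and $\theta\in(0,1]$, define
$$\mu^\theta=(1-\theta)\mu+\theta\beta,\qquad v^\theta(\cdot\mid s)=\frac{(1-\theta)\mu_sv(\cdot\mid s)+\theta\beta_sb(\cdot\mid s)}{\mu_s^\theta}.$$

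**Lemma 3.6** *The function $v^\theta$ belongs to $V$ and is irreducible, with invariant distribution $\mu^\theta$. For all $s,s'$,*
$$\|v^\theta(\cdot\mid s)-v(\cdot\mid s)\|\le\frac{2\theta\beta_s}{\mu_s^\theta},\qquad\mathbf E_{s,v^\theta}[\tau_{s'}]\le\frac C\theta.$$

**Proof.** Only the last bound needs an argument. Let $s\ne s'$ with $b(s'\mid s)>0$. By Kac's formula, the mean time between two successive transitions from $s$ to $s'$ is $1/(\mu_s^\theta v^\theta(s'\mid s))\le C/\theta$. During this time the chain reaches $s$ and then reaches $s'$, so $\mathbf E_{s,v^\theta}[\tau_{s'}]\le C/\theta$. For a general pair, add these bounds along a path of $b$. ∎

**Step 3: Proof of G1.** The second assertion follows from the first and Lemma 3.3. For the first, take $v$ and $\mu$ from Lemma 3.4. By (7), it is enough to find a homogeneous hidden $V$-Markov chain with memory $h$ such that
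$$\mathbf E\|F-\mu\|+\delta(\mathbf z,v)\le CR.\tag{9}$$
If $d=0$, the Markov chain with transitions $v$ does this, by (8). Assume $d\ge1$, and let
$$m=\Big\lfloor\min\Big\{\Big(\frac h{|S|+1}\Big)^{1/d},\sqrt N\Big\}\Big\rfloor.$$

*Case 1: $m\le1$.* Then $R\ge cN^{-1/3}$. Take $\theta=N^{-1/3}$ and the stationary Markov chain with transitions $v^\theta$. One has $\delta(\mathbf z,v)\le2\theta$ and $\|\mu^\theta-\mu\|\le2\theta$.

Fix $s$, and let $g(s')=\mu_s^\theta\,\mathbf E_{s',v^\theta}[\tau_s]\le C/\theta$. Then $g-v^\theta g=\mu_s^\theta-1_{\{s\}}$, so
$$N(\mu_s^\theta-F_s)=g(\mathbf s_0)-g(\mathbf s_N)+\sum_{n<N}\big(g(\mathbf s_{n+1})-v^\theta g(\mathbf s_n)\big).$$
The summands are martingale differences, each of variance $\mu^\theta[(g-v^\theta g)(g+v^\theta g)]\le C/\theta$. Hence $\mathbf E\|F-\mu^\theta\|\le C(N\theta)^{-1/2}=C\theta$, and (9) holds.

*Case 2: $m\ge2$.* Take $\theta=(Nm)^{-1/3}$. Then $N^{-1/2}\le\theta\le1/m$ and $\theta\le CR$. Let $\tilde{\mathbf z}$ be the chain of Proposition 2.4 for $v$, $\mu$ and the function $f$ of Lemma 3.5, and let $\tilde F$ be its empirical distribution. By **P1**, $\delta(\tilde{\mathbf z},v)\le2\theta$. By **P2**, $\mathbf E|\tilde Ff-\mu f|\le C\theta$. Thus (8) gives $\mathbf E\|\tilde F-\mu\|\le C\theta$.

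To respect the constraints we borrow the device of RSV that stores a target state. At a restart, draw the new state as before, but store it in an additional hidden coordinate with values in $S\cup\{\square\}$. Then follow $b$, for at least one step, until the target is reached. The counters are updated in the first of these steps, as in $\tilde{\mathbf z}$, and are frozen in the others. On arrival, the additional coordinate returns to $\square$.

The resulting chain $\mathbf z$ is homogeneous and has memory $m^d(|S|+1)\le h$. At stages marked $\square$ one has $\mathbf q_n=(1-\theta)v(\cdot\mid\mathbf s_n)+\theta b(\cdot\mid\mathbf s_n)$, and at the others $\mathbf q_n=b(\cdot\mid\mathbf s_n)$. So $\mathbf z$ is a hidden $V$-Markov chain. Watched at the stages marked $\square$, it is $\tilde{\mathbf z}$.

Let $J$ be the number of stages inserted in the first $N$ transitions of $\tilde{\mathbf z}$. Then $\mathbf EJ\le C\theta N$, while
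$$\|F-\tilde F\|\le2J/N,\qquad\delta(\mathbf z,v)\le2\theta+2\mathbf EJ/N.$$
This proves (9).

**Step 4: Slow chains in $V$.** Let $d\ge1$, and choose $v\in V$ with ergodic sets $E_0,\dots,E_d$. Replace its rows outside $E=\bigcup_jE_j$ by those of $b$. The sets $E_j$ remain ergodic, and there are no others, by the maximality of $d$.

Let $\mu$ be the average of the invariant distributions of the $E_j$. For $1\le j\le d$, let $\chi_j(s)$ be the probability of absorption in $E_j$ from $s$. Then $v\chi=\chi$, and the values of $\chi$ include $0$ and the coordinate vectors.

For $\ell\ge2$, let $q_\ell$ be the function $v^\theta$ of Step 2 with $\theta=1/\ell$. It coincides with $v$ outside $E$. By Lemma 3.6, its rows in $E$ are within $C/\ell$ of those of $v$, and its expected hitting times are at most $C\ell$. Hence $q_\ell$ is $(A,\ell,d)$-slow, for some $A\ge1$ that depends only on $V$.

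**Step 5: Proof of G2.** Let $\gamma$ be given by Proposition 2.7 for $2A$. Suppose that $q$ is $(2A,\ell,d)$-slow, with $1/\gamma\le\ell\le\gamma N$. Either the concentration hypothesis of that proposition fails or its conclusion holds. Therefore, for every $\nu$ and every hidden Markov chain with memory $h$,
$$\mathbf E\|F-\nu\|+\delta(\mathbf z,q)\ge\gamma^2\min\Big\{\sqrt{\frac\ell N},\ \frac1{\sqrt{N\ell}}+\frac1{\ell h^{1/d}}\Big\}.\tag{10}$$

First draw $\sigma$ from $q_{\ell_0}$, where $\ell_0=2/\gamma$. As $N\to\infty$, $q^\sigma$ tends to $q_{\ell_0}$ in probability. Expected hitting times are continuous at an irreducible transition function. So, for $N\ge C$, the function $q^\sigma$ is $(2A,\ell_0,d)$-slow with probability at least $1/2$. Applying (10) to $q^\sigma$ gives, for every $h$,
$$\mathbf E\,e_h(\sigma)\ge c/\sqrt N.\tag{11}$$

Next let $\ell=N^{1/3}h^{-2/(3d)}$. Then $\sqrt{\ell/N}=1/(\ell h^{1/d})$ and $R=(1+\sqrt\ell)/\sqrt N$. Also $\ell\le\gamma N$ for $N\ge C$. If $\ell\ge\ell_0$, draw $\sigma$ from $q_\ell$. By (7), and by (10) applied to $q_\ell$,
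$$3e_h(\sigma)+\operatorname{dist}(\sigma,q_\ell)\ge\gamma^2\sqrt{\ell/N}.$$
Lemma 3.3 then gives
$$\mathbf E\,e_h(\sigma)\ge\frac{\gamma^2\sqrt\ell-C}{3\sqrt N}.$$
This is at least $cR$ when $\ell$ exceeds a suitable constant $\ell_1\ge\ell_0$. When $\ell\le\ell_1$, one has $R\le C/\sqrt N$, and (11) shows that $q_{\ell_0}$ has the required property. This proves **G2**. ∎
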